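# Bayes-Optimal Learning with the Weighted Trace-norm under Arbitrary Sparse Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the trace-norm weighted by smoothed empirical marginals leads to Bayes-optimal prediction under unstructured sampling distributions. The target is a noisy rank-one sign matrix. We assume that each row and column is sampled a bounded number of times on average, and that no single entry is likely to be sampled. The distribution is otherwise arbitrary and unknown. A convex program, followed by a local correction, computes the posterior mean of a fresh entry to any fixed accuracy in polynomial time, at every noise level. The proof rests on two further results: a deviation bound with no logarithmic factor, which holds for empirical weights and fails for true ones, and a uniqueness theorem for belief propagation on unimodular trees.

## 1 Introduction

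Trace-norm regularization can behave badly when the observed entries of a matrix are not sampled uniformly. Salakhutdinov and Srebro [2] proposed weighting the norm by the row and column marginals. Foygel, Salakhutdinov, Shamir and Srebro [1] proved that, after smoothing the marginals, this gives excess error $O(\sqrt{rn\log(n)/s})$ from $s$ samples under any distribution, where $r$ plays the role of the rank. They also observed that empirical marginals work better than true ones, even under uniform sampling.

Such bounds, like those in [3, 4, 5], hold up to constant or logarithmic factors. With a few samples per row, those factors decide whether anything is learned. This leaves a basic question open. Under an arbitrary sampling distribution, must an efficient learner lose anything compared with the best possible predictor?

Exact answers are known for structured sampling. For a noisy rank-one sign matrix sampled uniformly, non-backtracking spectral methods beat random guessing as soon as this is possible [6]. Belief propagation then raises the accuracy to the optimum, by work of Mossel, Neeman and Sly [11] and Yu and Polyanskiy [12]. The spectral step extends to well-spread distributions for which the expected data matrix has low rank [7]. A symmetric alternative, the Bethe Hessian, was proposed for matrix completion in [8] and analyzed for block models in [9, 10]. On lattices, the threshold can be reached with side information [13]. None of these results covers a general distribution, whose matrix may have full rank and whose support may have no expansion or symmetry.

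We answer the question for noisy rank-one sign matrices in the sparse regime: **nothing is lost** (Theorem 2). The proof has three parts.

- Smoothed empirical weights give a deviation bound with an explicit constant and no logarithm. With true weights the bound is false for every constant (Theorem 1 and Example 1).
- When the smoothing matches the noise level, a weighted trace-norm program recovers the best *linear* prediction of each factor from the distant factors (Theorem 4).
- Taken together, these linear predictions determine the best *nonlinear* prediction (Theorem 3).

Smoothed empirical weights form the diagonal of the Bethe Hessian. Its link to degree regularization, and the special role of the parameter matching the noise level, were studied for random graphs by Dall'Amico, Couillet and Tremblay [14]. Fan and Montanari [15] used it as a dual certificate for semidefinite programs.

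**Setup and Notation.** Let $V$ be the disjoint union of the $n$ rows and $m$ columns. A sample $S$ consists of $s$ i.i.d. triples $(i_t,j_t,y_t)$, with $(i_t,j_t)\sim p$ and $y_t\in\{\pm1\}$. We view it as a bipartite multigraph on $V$, with degrees $d_v$. Writing $p^r,p^c$ for the marginals, we call $(p,s)$ *$(D,\eta)$-sparse* if, for all $i,j$,
$$s\,p^r(i)\le D,\qquad s\,p^c(j)\le D,\qquad s\,p(i,j)\le\eta,\qquad s\ge1/\eta .$$
For example, $p$ may be uniform on the edges of any regular bipartite graph of large constant degree, with $s$ proportional to $n$.

In the *sign model*, the *spins* $u\in\{\pm1\}^V$ are uniform and $y_t=\sigma_tu_{i_t}u_{j_t}$. The noise signs $\sigma_t$ are i.i.d. with known mean $\theta\in(0,1)$.

For $x\in(0,1)$, put $w^x_v=d_v+x^{-2}-1$. These are smoothed empirical marginals, up to scale. We abbreviate $w=w^\theta$. The weighted trace-norm is
$$\|X\|_{\mathrm{tr}(w^x)}=\min\Big\{\tfrac12\sum_vw^x_vZ_{vv}\;:\;Z\in\mathbb R^{V\times V},\ Z\succeq0,\ Z_{ij}=X_{ij}\text{ for all rows }i\text{, columns }j\Big\}.$$

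## 2 Learning with the Empirical Weighting

### 2.1 Guarantee for arbitrary labels

In this section the law of the label given the position is arbitrary.

**Theorem 1.** *Fix $x\in(0,1)$, $D$ and $\varepsilon>0$. There is $\eta>0$ such that, for every $(D,\eta)$-sparse $(p,s)$,*
$$\mathbf E_S\sup_{|X|_\infty\le1}\Big\{\sum_{t=1}^sy_tX_{i_tj_t}-(1-x^2)\,s\,\mathbf E[yX_{ij}]-x\|X\|_{\mathrm{tr}(w^x)}\Big\}\le\varepsilon s .$$

For $n=m$ and $x^{-2}-1=s/n$, the weights $w^x/(2s)$ are exactly the smoothed empirical marginals of [1]. On the ball of radius $\sqrt r$ used there, the last term divided by $s$ is at most $2\sqrt{rn/s}$.

For a graph with edge parameters $x_e\in(-1,1)$, the Bethe Hessian is
$$H=I+\sum_e\Delta_e(x_e),\qquad \Delta(x)=\begin{pmatrix}1&x\\x&1\end{pmatrix}^{-1}-I=\frac1{1-x^2}\begin{pmatrix}x^2&-x\\-x&x^2\end{pmatrix},$$
where $\Delta_e$ acts on the endpoints of $e$. On a finite tree, $H$ is the precision matrix of the Gaussian Markov chain with unit variances and edge correlations $x_e$. Hence
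$$H\succ0,\qquad (H^{-1})_{vv'}=\prod_{e\in[v,v']}x_e, \tag{1}$$
where $[v,v']$ is the path from $v$ to $v'$. On the sample graph, with $x_t=xy_t$,
$$\langle H,Z\rangle=\frac{2x}{1-x^2}\Big(\frac x2\sum_vw^x_vZ_{vv}-\sum_ty_tZ_{i_tj_t}\Big). \tag{2}$$

The next lemma, proved in Appendix A, extends the positivity in (1) beyond trees. Unlike in trace-method bounds for random signings [16], the required local tree structure has a radius independent of the size of the graph.

**Lemma 1.** *Fix $x_0<1$, $D'$ and $\varepsilon\in(0,1)$. There is $\ell$ with the following property. Take a graph with $N$ edges, degrees at most $D'$ and girth above $\ell$. Let the $x_e\in[-x_0,x_0]$ be independent with mean zero. Then there is a random edge set $F$ with $\mathbf E|F|\le\varepsilon N$ such that*
$$(1+\varepsilon)I+\sum_{e\notin F}\Delta_e(x_e)\succ0 .$$

*Proof of Theorem 1.* Write $o(s)$ for a random error, uniform over the matrices considered, whose expectation divided by $s$ tends to zero as $\eta\to0$.

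Only matrices with $\|X\|_{\mathrm{tr}(w^x)}\le2s/x$ matter. Take a minimizing $Z$, and set to zero its rows and columns with $Z_{vv}>B$. These vertices have total weight $O(s/B)$. So they meet $O(s/B)$ samples and carry $O(1/B)$ of the mass of $p$. It therefore suffices, for each fixed $B$, to prove the bound with the norm replaced by $\frac12\sum_v w^x_vZ_{vv}$, over
$$\mathcal Z=\{Z\succeq0:\ Z_{vv}\le B,\ \operatorname{tr}Z\le Cs\},\qquad C=C(x).$$

Fix $K\ge2$ and draw $(K+1)s$ samples. Their degrees have bounded moments. A given sample lies on a cycle of length $l\ge2$ with probability at most $((K+1)D)^{l-2}(K+1)\eta$. Delete the edges at high-degree vertices and on short cycles, and apply Lemma 1. Restoring an edge costs $O(B)$, and the added diagonal is needed only at non-isolated vertices. Thus, for any $x_e\in[-x_0,x_0]$ that are independent and centered given the samples,
$$\inf_{Z\in\mathcal Z}\langle H,Z\rangle\ge-o(s). \tag{3}$$

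Call each sample *real* with probability $1/(K+1)$, independently, and a *ghost* otherwise. Set $x_e=xy_e$ for real samples and $x_e=-xy_e/K$ for ghosts. These parameters are centered, so (3) applies.

The real samples can be coupled to agree with $S$ up to $O(\sqrt s)$ expected changes. Together with the identity matrix they contribute (2). The ghosts contribute
$$\frac{2x}K\sum_{\text{ghosts}}y_eZ_e+O(Bs/K),$$
where $Z_e$ is the entry of $Z$ at $e$.

It remains to replace the ghost sum by its mean $Ks\,\mathbf E[yZ_{ij}]$. By symmetrization, the expected uniform error is at most $2\mathbf E\sup_Z|\sum\epsilon_ey_eZ_e|+o(s)$, with independent fair signs $\epsilon_e$. Apply (3) and (2) to the ghosts with $x_e=\pm\epsilon_ey_e/\sqrt K$. This bounds the supremum in expectation by $O((B+C)\sqrt K\,s)+o(s)$. So the ghosts contribute $2xs\,\mathbf E[yZ_{ij}]$, up to an expected error $O((B+C)s/\sqrt K)+o(s)$.

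Multiply by $(1-x^2)/(2x)$, and choose $B$, then $K$, then $\eta$. ∎

### 2.2 Problems with the true weighting

**Example 1.** Let $p$ be uniform, $n=m$ and $s=dn$, and let the labels be fair coins. The true marginals, smoothed or not, give a penalty $\lambda\|X\|_{\mathrm{tr}}$. Fix an integer $k>\lambda^2$. A positive fraction of the rows are centers of components that are stars with $k$ leaves. Let $X$ equal the labels on these stars and zero elsewhere. Each star gains $k$ and costs $\lambda\sqrt k$, while $\mathbf E[yX_{ij}]=0$. So the supremum in Theorem 1 is $\Omega(s)$ for every constant $\lambda$.

## 3 Attaining the Bayes Risk

### 3.1 Learning guarantee for arbitrary sparse distributions

From now on we work in the sign model. For $x<\theta$, consider the convex program
$$\min_{Z\succeq0}\ F_x(Z)=-\sum_ty_tZ_{i_tj_t}+\frac x2\sum_vw^x_vZ_{vv}+\frac{\theta-x}4\sum_vw_vZ_{vv}^2 . \tag{4}$$
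The first two terms are the linear loss and the weighted trace-norm. The third keeps the solution from concentrating on a few rows and columns. By a *solution* we mean the output of a fixed polynomial-time solver with additive error at most $1$, which ignores the order of the samples.

A *local rule* looks at the labelled ball of some radius around an edge. For each of finitely many types of ball, it specifies a rational polynomial in the entries of $Z$ on the ball. It outputs this value clipped to $[-1,1]$, and outputs $0$ on all other types. Fix an enumeration of these countably many rules.

The learner has one integer parameter $N$.

1. Set aside $\lceil\sqrt s\rceil$ samples for validation.
2. Form candidates by pairing a value $x=\theta(1-1/N')$, $2\le N'\le N$, with one of the first $N$ rules. To predict entry $(i,j)$, a candidate appends $(i,j,+1)$ to the training sample, solves (4), and applies its rule at the new edge.
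3. Output the candidate $\hat X$ that minimizes $\sum(\theta\hat X_{i_tj_t}-y_t)^2$ over the validation samples.

This takes polynomial time and does not use $p$.

**Theorem 2.** *Fix $\theta\in(0,1)$, $D$ and $\varepsilon>0$. There are $N$ and $\eta>0$ such that, for all $n,m$ and every $(D,\eta)$-sparse $(p,s)$,*
$$\mathbf E_S\sum_{ij}p(i,j)\big(\hat X_{ij}-\mathbf E[u_iu_j\mid S]\big)^2\le\varepsilon .$$

The learner thus approximates the posterior law of a fresh label, and approaches the Bayes risk for every bounded loss. If it first multiplies the rows and columns by random signs, its risk is the same for every fixed $u$. So it also approaches the exact minimax risk, separately for each $p$.

The following table compares the guarantees for this model.

| Method | Sampling distribution | Guarantee |
|---|---|---|
| Smoothed trace-norm [1] | arbitrary | excess error $O(\sqrt{n\log(n)/s})$ |
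| Non-backtracking spectra [6, 7] | well spread, low rank | positive correlation above the threshold |
| With belief propagation [11, 12] | uniform | Bayes risk $+\,o(1)$ |
| Theorem 2 | arbitrary sparse | Bayes risk $+\,\varepsilon$ |

### 3.2 Linear messages lose no information

Consider the sign model on a locally finite tree $T$. For a directed edge $e=(v\to v')$, let $\bar e$ be its reverse, and let $T_e$ be the component of $v$ after removing the edge. The *children* $e'$ of $e$ are the edges into $v$ other than $\bar e$.

Given the labels, predict $u_v$ from the spins of $T_e$ at depth at least $L$. As $L\to\infty$, the conditional expectation converges to a limit $M_e$. The best linear predictor converges in $L^2$ to a limit $h_e$, since it is a projection onto decreasing subspaces. Put $\rho_e=\mathbf Eh_e^2=\mathbf Eu_vh_e$, which depends only on $T_e$. Define $f_v$ and $\rho_v$ like $h_e$ and $\rho_e$, but using the whole tree.

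Given the labels, the spins have the covariance (1) with $x_e=\theta y_e$. The linear predictors therefore obey the Gaussian belief propagation equations. With
$$c_e=\frac{\theta^2\rho_e}{1-\theta^2\rho_e},\qquad t_e=\frac{\theta y_e}{1-\theta^2\rho_e},$$
these read
$$\frac{\rho_e}{1-\rho_e}=\sum_{e'}c_{e'},\qquad h_e=(\mathcal Bh)_e:=(1-\rho_e)\sum_{e'}t_{e'}h_{e'} . \tag{5}$$
The same formulas give $\rho_v$ and $f_v$, with sums over all edges into $v$.

The *core* is the set of edges with $\rho_e\rho_{\bar e}>0$. Along a chain with only one informative child at each step, $\rho$ shrinks by $\theta^2$ per step. So if $\rho_e>0$, then $e$ or one of its descendants has two informative children. It follows that the core is a subtree without leaves. Each of its edges lies between two *branch points*, meaning vertices of core degree at least three.

A random rooted tree is *unimodular* if it satisfies the mass transport principle [21]: for any root-independent rule for sending mass between vertices, the root sends and receives the same amount in expectation. Local limits of finite graphs have this property. In a unimodular tree, the subtrees hanging off a nonempty core are finite. To see this, let each vertex send unit mass to its nearest core vertex.

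Let $\tilde M_e$ be the conditional expectation of $u_v$ given the labels and the messages $h_{e'}$ on all descendants $e'$ of $e$.

**Theorem 3.** *On a unimodular tree with finite mean degree, almost surely:*

*(a) $M_e=0$ whenever $\rho_e=0$;*

*(b) $M_e=\tilde M_e$ for every edge of the core.*

Part (a) is due to Evans, Kenyon, Peres and Schulman [18]; we include a short proof in the style of [19]. For Galton–Watson trees, (b) follows from [12]. Our argument is different. It pairs two solutions against each other, as in uniqueness proofs for sublinear elliptic equations [20].

*Proof.* Posterior means from conditionally independent observations combine as $a\oplus b=(a+b)/(1+ab)$. Both $M$ and $\tilde M$ satisfy $M_e=\bigoplus_{e'}\theta y_{e'}M_{e'}$. By sign symmetry, the moduli of the combined means are independent. Given moduli $a$ and $b$, the signs agree with probability $(1+ab)/2$.

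(a) This description gives
$$1-\mathbf E(a\oplus b)^2=\mathbf E\frac{(1-a^2)(1-b^2)}{1-a^2b^2}\ge(1-\mathbf Ea^2)(1-\mathbf Eb^2).$$
The function $G(\rho)=1-e^{-2\rho/(1-\rho)}$ is concave, with $G(0)=0$ and $G(1)=1$. So $\theta^2G(\rho)\le G(\theta^2\rho)$. Induction on the depth $L$, using (5), gives $\mathbf EM_e^2\le G(\rho_e)$.

(b) For two random posterior means, define $J(a,b)=\mathbf E[ab\operatorname{artanh}(ab)]$, with $a$ and $b$ drawn independently. For fixed moduli $a,b,c$,
$$\begin{aligned}J(a,b\oplus c)&=\frac{a(b+c)}2\operatorname{artanh}\frac{a(b+c)}{1+bc}+\frac{a(b-c)}2\operatorname{artanh}\frac{a(b-c)}{1-bc}\\&=\varphi(a,b;c)+\varphi(a,c;b),\end{aligned}$$
where
$$\varphi(a,b;c)=\frac{ab}4\log\frac{(1+ab)^2-c^2(a+b)^2}{(1-ab)^2-c^2(a-b)^2}.$$
This is the star–triangle relation of the Ising model. The function $\varphi$ is even in each variable and symmetric in $a,b$. Its coefficient of $c^{2k}$, for $k\geq1$, is
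$$-\frac{ab}{4k}\Big[\Big(\frac{a+b}{1+ab}\Big)^{2k}-\Big(\frac{a-b}{1-ab}\Big)^{2k}\Big].$$
This is negative for $a,b\in(0,1)$, so $\varphi$ is then strictly concave in $c$.

Given the tree, define a flow on directed edges by
$$\Phi_e=J(\theta\tilde M_e,M_{\bar e})-J(\theta M_e,\tilde M_{\bar e}).$$
It is bounded and antisymmetric, and it vanishes off the core by (a). Its net outflow is zero at a vertex of core degree two.

At a vertex of core degree three, let $a_i$ and $\tilde a_i$ be the incoming values of $\theta yM$ and $\theta y\tilde M$. With $\{i,j,l\}=\{1,2,3\}$, the net outflow is
$$\sum_i\big[J(a_i,\tilde a_j\oplus\tilde a_l)-J(\tilde a_i,a_j\oplus a_l)\big]=\sum_{(i,j,l)}\mathbf E\big[\varphi(a_i,\tilde a_j;\tilde a_l)-\varphi(a_i,\tilde a_j;a_l)\big],$$
where the last sum runs over permutations.

The linear messages are functions of arbitrarily distant spins, so $\tilde a_l$ is a conditional expectation of $a_l$. By Jensen's inequality, each term is nonnegative. None of the means is identically zero, since $\mathbf E\tilde M_e^2\ge\rho_e$. Hence the outflow is strictly positive unless $a_l=\tilde a_l$ almost surely for all $l$.

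Replace a vertex of higher core degree by a trivalent tree with noiseless inner edges. The flows on the inner edges are finite and cancel, so the same conclusion holds.

By mass transport, the expected net outflow at the root is zero. So $M=\tilde M$ on all edges entering branch points. The recursion extends this to the whole core. ∎

### 3.3 The program computes the linear messages

Take any sequence of $(D,\eta_k)$-sparse instances with $\eta_k\to0$. All limits in $k$ are along a fixed nonprincipal ultrafilter. Degrees have bounded moments and short cycles are rare, so the sample graphs converge locally to a unimodular tree.

**Theorem 4.** *There is a sequence $\varepsilon_k\to0$ with the following property. Let $\delta_k\to0$ be positive with $\varepsilon_k/\delta_k\to0$, and solve (4) with $x=\theta-\delta_k$. In the joint local limit, on the event that the core is nonempty,*
$$Z_{vv'}=\alpha f_vf_{v'}\quad\text{for all }v,v'\in T,$$
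*where $\alpha>0$ is a function of the unlabelled tree.*

The proof is in Appendix B.

*Proof of Theorem 2.* We claim that for some $N$, every $(D,1/N)$-sparse instance has a candidate with error at most $\varepsilon/2$. Suppose not, and let instance $k$ violate the claim for $N=k$.

First append the test entry $e=(i,j)$ to the training sample with its *true* label. By exchangeability it is a uniformly random edge. Apply Theorem 4 with $\delta_k=\theta/N_k$, where $N_k\le k$ tends to infinity slowly enough.

In the limit, $M_eM_{\bar e}$ is a function of the labelled tree and of $Z$. Off the core it is zero, by Theorem 3(a). On the core, $Z$ determines $f$ up to a global sign, and hence $h$ up to that sign (Lemma 2 below). This determines $\tilde M_e\tilde M_{\bar e}$, because each factor is odd in $h$. By Theorem 3(b), this product equals $M_eM_{\bar e}$.

By martingale convergence and polynomial approximation, local rules approximate $M_eM_{\bar e}$ arbitrarily well in $L^2$.

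Let $X^L_{ij}$ be the conditional expectation of $u_iu_j$ given $S$ and all spins at distance at least $L$ from $\{i,j\}$. With probability tending to one, the relevant ball is a tree and meets no validation sample. Then $X^L_{ij}$ is the depth-$L$ version of $M_eM_{\bar e}$. So for any $\varepsilon'>0$, some fixed rule has limiting mean squared distance below $\varepsilon'$ from $X^L_{ij}$, for some fixed $L$.

Given everything else, the true label is $+1$ with probability at least $(1-\theta)/2$, and $X^L_{ij}$ does not depend on it. Appending $+1$ instead therefore increases the bound by a factor of at most $2/(1-\theta)$. The prediction is now a function of $S$ and $(i,j)$. By Jensen's inequality, replacing $X^L_{ij}$ with $\mathbf E[u_iu_j\mid S]$ can only decrease the distance. For small $\varepsilon'$ this contradicts the choice of the instances, which proves the claim.

Finally, the excess squared risk of a predictor $\theta\hat X$ is $\theta^2$ times the error in the theorem. Validation adds $O(\sqrt{\log N}\,s^{-1/4})$ to the risk of the best candidate. Choose $\eta\le1/N$ so that this is at most $\theta^2\varepsilon/2$. ∎

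## 4 Discussion

For sparse noisy rank-one sign matrices, an unstructured sampling distribution creates no gap between efficient and optimal prediction. The proof also gives the smoothing of [1] a precise meaning: one adds slightly more than the noise-to-signal ratio $\theta^{-2}-1$ to each observed count.

The constants $N$ and $\eta$ come from compactness and are not explicit. We do not treat unbounded expected counts, or entries sampled with constant probability. Theorem 1 makes no assumption on rank or noise, but Theorem 2 uses the sign model in an essential way.

## A Proof of Lemma 1

We add edges one at a time and track a resolvent potential, in the spirit of [17]. Assume there are no isolated vertices. In this appendix, a subscript $e$ on a matrix denotes its $2\times2$ block on the endpoints of $e$.

**The process.** Start from $Q=(1+\varepsilon)I$ and examine the edges in uniformly random order. Write $G=Q^{-1}$. Accept the next edge $e$ if $G_e\preceq I$, and then replace $Q$ by $Q'=Q+\Delta_e(x_e)$. Otherwise put $e$ in $F$. Once fewer than $\varepsilon N/2$ edges remain, put them all in $F$.

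For an accepted edge, $G_e^{-1}+\Delta(x_e)\succeq I+\Delta(x_e)\succ0$. By the Schur complement criterion, $Q$ stays positive definite. It remains to count the rejections.

Let $R=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $U=I-G_e$, so that $0\preceq U\preceq I$ on acceptance. Since $\Delta(x)^{-1}=-R/x-I$ for $x\ne0$, the Woodbury formula gives
$$\operatorname{tr}Q'^{-1}-\operatorname{tr}Q^{-1}=\operatorname{tr}\big[\Xi_{x_e}(G_e)\,(G^2)_e\big],$$
where
$$\Xi_x(G_e)=x(R+xU)^{-1}=xR-x^2RU^{1/2}\big(I+xU^{1/2}RU^{1/2}\big)^{-1}U^{1/2}R\ \preceq\ xR .$$
The parameter $x_e$ is centered and independent of the past. Hence $\bar\Xi(G_e):=\mathbf E_{x_e}\Xi_{x_e}(G_e)\preceq0$. The map $\bar\Xi$ is bounded and Lipschitz, with constants depending only on $x_0$.

**The potential.** Every matrix $Q$ of this form has norm at most $\Lambda=2+D'/(1-x_0)$. Write
$$\frac1\lambda=\phi(\lambda)+\psi(\lambda),\qquad\psi(\lambda)=\frac{(1-\lambda/\Lambda)^L}\lambda .$$
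Here $\phi$ is a polynomial of degree $L-1$. Both functions are nonnegative on $(0,\Lambda]$, and $\psi$ is decreasing. Put
$$\zeta=\psi(\varepsilon),\qquad \Psi=\operatorname{tr}\psi(Q),\qquad \Psi_e=\operatorname{tr}\psi(Q)_e .$$
Initially $\Psi\le2N\zeta$. The constants $C,C',C''$ below do not depend on $L$ or $N$.

**Comparison with a tree.** Take $\ell=4L+2$, so the ball $T$ of radius $2L$ around $e$ is a tree. Define $Q_T$ and $Q_T'$ using only the accepted edges of $T$, and let $\G=Q_T^{-1}$ be denoted $\Gamma$. By (1), $Q_T,Q'_T\succeq\varepsilon I$. The block $\Gamma_e$ is diagonal, because $e$ is absent from $Q_T$. Its entries are at most $1/(1+\varepsilon)$, again by (1).

Counting walks shows that the three quantities
$$\phi(Q)_e,\qquad(\phi(Q)^2)_e,\qquad\operatorname{tr}\phi(Q')-\operatorname{tr}\phi(Q)$$
equal their counterparts on $T$. In particular,
$$G_e=\Gamma_e-\psi(Q_T)_e+\psi(Q)_e .$$
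So $\|G_e-\Gamma_e\|\le\zeta+\Psi_e$, and rejection implies $\Psi_e\ge\varepsilon/2$.

On acceptance, use $\bar\Xi\preceq0$, $G^2\succeq\phi(Q)^2$ and $\|\phi(Q_T)^2-\Gamma^2\|\le2\zeta/\varepsilon$ to get
$$\begin{aligned}\mathbf E_{x_e}[\operatorname{tr}Q'^{-1}-\operatorname{tr}Q^{-1}]&\le\operatorname{tr}\big[\bar\Xi(G_e)(\phi(Q_T)^2)_e\big]\\&\le\operatorname{tr}\big[\bar\Xi(\Gamma_e)(\Gamma^2)_e\big]+C(\zeta+\Psi_e)\\&=\mathbf E_{x_e}[\operatorname{tr}Q_T'^{-1}-\operatorname{tr}Q_T^{-1}]+C(\zeta+\Psi_e).\end{aligned}$$
Subtract the common increment of $\operatorname{tr}\phi$. Eigenvalue interlacing for a rank-two perturbation gives $|\operatorname{tr}\psi(Q_T')-\operatorname{tr}\psi(Q_T)|\le2\zeta$. Thus the expected increase of $\Psi$ is at most $(C+2)(\zeta+\Psi_e)$.

**Conclusion.** The next edge is uniform among at least $\varepsilon N/2$ edges, so the conditional mean of $\Psi_e$ is at most $2D'\Psi/(\varepsilon N)$. Each step therefore multiplies $\mathbf E\Psi$ by at most $1+C'/N$ and adds at most $C'\zeta$. Hence $\mathbf E\Psi\le C''\zeta N$ throughout.

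By Markov's inequality, the expected number of rejections is at most $4D'C''\zeta N/\varepsilon^2$. Since $\zeta\to0$ as $L\to\infty$, this is at most $\varepsilon N/2$ for large $L$. ∎

## B Proof of Theorem 4

Multiplying each row and column by its spin, we may assume in the analysis that $u\equiv1$ and $y=\sigma$. Then $h_e$ depends only on $T_e$ and its signs, and $\mathbf E_\sigma h_e=\mathbf E_\sigma h_e^2=\rho_e$.

Here $H$ is the Bethe Hessian with $x_e=\theta\sigma_e$. Equivalently,
$$H=\frac{\theta^2}{1-\theta^2}\operatorname{diag}(w)(I-A),\qquad(Ag)_v=\frac1{\theta w_v}\sum_{e=vv'}\sigma_eg_{v'} .$$

### B.1 Lemmas on trees

For $e=(v\to v')$, equation (5) gives $(1-\rho_v)^{-1}=(1-\rho_e)^{-1}+c_{\bar e}$. This can be written as
$$\frac{1-\rho_e}{1-\theta^2\rho_e\rho_{\bar e}}=\frac{1-\rho_v}{1-\theta^2\rho_{\bar e}} . \tag{6}$$

**Lemma 2.** *For a function $g$ on the vertices, define*
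$$\hat g_e=g_v+(1-\rho_e)(\Delta_eg)_v,\qquad (\Delta_eg)_v=\frac{\theta^2g_v-\theta\sigma_eg_{v'}}{1-\theta^2}.$$
*The map $g\mapsto\hat g$ is injective, and $Hg=0$ if and only if $\mathcal B\hat g=\hat g$. Moreover $\hat f=h$, $Hf=0$, and $\mathbf E_\sigma f_v^{2q}\le(2q-1)!!$ for all $q\ge1$.*

*Proof.* Expanding the definition gives $t_{\bar e}\hat g_{\bar e}=c_{\bar e}g_v-(\Delta_eg)_v$. Consequently,
$$(\mathcal B\hat g)_e=\hat g_e-(1-\rho_e)(Hg)_v,\qquad\frac{g_v}{1-\rho_v}=\frac{\hat g_e}{1-\rho_e}+t_{\bar e}\hat g_{\bar e}.$$
The first identity gives the equivalence. The second inverts the linear map $(g_v,g_{v'})\mapsto(\hat g_e,\hat g_{\bar e})$. By (5), $f$ is obtained from $h$ by this same inverse. So $\hat f=h$, and then $Hf=0$.

By the finite-depth form of (5), $f_v$ is an $L^2$ limit of nonnegative combinations of the path products $\sigma_{[v,v']}$. Any $2q$ vertices of a tree can be paired by edge-disjoint paths. So each mixed moment of these products equals one term of the Gaussian pairing formula, all of whose terms are nonnegative. The moment bound follows from $\rho_v\le1$ and Fatou's lemma. ∎

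Now let the tree be unimodular with finite mean degree, possibly with additional marks. Let the signs be i.i.d. given the marked tree. Weight the law of the root by $w_v$. Call a function *invariant* if it does not depend on the root, and let $\mathcal I$ be the invariant $\sigma$-field.

The walk that moves to each neighbor with probability $1/w_v$, and otherwise stays put, is reversible for this measure. By the mean ergodic theorem, $\mathbf E[z\mid\mathcal I]$ is the limit of the averages of $z$ under this walk. On an infinite tree the walk spreads out, so the variance of these averages over the signs tends to zero for bounded local $z$. Hence, on infinite trees and for integrable $z$,
$$\mathbf E[z\mid\mathcal I]=\mathbf E[\mathbf E_\sigma z\mid\mathcal I],\quad\text{and this does not depend on }\sigma. \tag{7}$$

Put
$$\kappa_v=\frac{d_v-1-\theta^{-2}}{w_v}\in[-1,1],\qquad\pi_e=\frac{\theta^2\rho_e\rho_{\bar e}}{1-\theta^2\rho_e\rho_{\bar e}} .$$

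**Lemma 3.** *If the core is nonempty, then $\mathbf E[\kappa f^2\mid\mathcal I]>0$.*

*Proof.* Write $d_v\rho_v$ as a sum over the edges out of $v$, using (6). Also use $\rho_v=(1-\rho_v)\sum_e c_{\bar e}$ and (6) again. This gives
$$(d_v-1-\theta^{-2})\rho_v=\sum_{e\text{ out of }v}\Big[\frac{\rho_e-\rho_{\bar e}}{1-\theta^2\rho_e\rho_{\bar e}}+(\theta^{-2}-1)\pi_e\Big].$$
The first term is antisymmetric, so it integrates to zero on every invariant event. The second is nonnegative, and positive on the core. Now apply (7). ∎

**Lemma 4.** *Suppose the core is almost surely nonempty. Let $g\in L^2$ be a function of the rooted, marked and signed tree, with $Hg=0$. Then $g=\chi f$ for an invariant $\chi$.*

*Proof.* Integrals over directed edges will use the finite measure that counts each edge once. For functions on directed edges, define
$$[z,z']=\int\frac{\theta\sigma_e}{1-\theta^2\rho_e\rho_{\bar e}}\,z_ez'_{\bar e}.$$
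By (6), $[\mathcal Bz,z']$ is the integral of $(1-\rho_v)\,t_{e_1}z_{e_1}\,t_{e_2}z'_{e_2}$ over ordered pairs of distinct edges entering a common vertex $v$. So $\mathcal B$ is symmetric for this form.

Use test functions $z=\rho b$, where $b$ is bounded, is supported on the core, and depends on the signs only within a fixed distance. The operator $\mathcal B$ maps bounded multiples of $\rho$ to bounded multiples of $\rho$, so all the sums converge absolutely. Since $\mathcal B\hat g=\hat g$,
$$[\hat g,z]=[\hat g,z^L],\qquad z^L=\frac1L\sum_{\ell<L}\mathcal B^\ell z. \tag{8}$$
Only core edges contribute. Indeed, the hanging subtrees are finite, so both $\hat g$ and $z^L$ vanish on non-core edges pointing toward the core.

We claim that $z^L\to\chi_zh$ in $L^2$ on the core, for a bounded invariant $\chi_z$.

Let $\Pi_{ee'}=(1-\rho_e)c_{e'}/\rho_e$. This is a Markov kernel from core edges to their children. By (6), $\pi_e\Pi_{ee'}=(1-\rho_v)c_{\bar e}c_{e'}$, so $\pi$ is a finite stationary measure. (Compare the harmonic flow in [22].) Moreover,
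$$(\mathcal B^\ell z)_e=\rho_e\sum_{e'}\Pi^\ell_{ee'}\Big(\prod_{i=1}^\ell\frac{\sigma_i}\theta\Big)b_{e'},$$
where $\sigma_1,\dots,\sigma_\ell$ are the signs on the line of descent from $e$ to $e'$.

For $e'$ at depth $j\ge1$, put
$$\omega_{e'}=\Big(\frac{\sigma_j}\theta-1\Big)\prod_{i<j}\frac{\sigma_i}\theta,$$
and put $\omega_e=1$. These variables are orthogonal, with second moment $(1-\theta^2)\theta^{-2j}$ at depth $j\geq1$. Conditioning $h_e$ on the signs down to depth $\ell$ gives $(\mathcal B^\ell\rho)_e$. By martingale convergence,
$$h_e=\rho_e\sum_{j\ge0}\sum_{e'}\Pi^j_{ee'}\omega_{e'},\qquad\text{so}\qquad\rho_e^2\sum_{j\ge0}\sum_{e'}(\Pi^j_{ee'})^2\theta^{-2j}\le\frac1{1-\theta^2}. \tag{9}$$

Suppose first that $b$ does not depend on the signs. Then $z^L_e$ is the series for $h_e$ in (9), with the term of $e'$ multiplied by $\frac1L\sum_{\ell<L-j}(\Pi^\ell b)_{e'}$. By the mean ergodic theorem, these bounded multipliers converge in measure to a $\Pi$-invariant function $\chi_z$. By stationarity, $\chi_z$ is constant along transitions. At a branch point this forces equality on all incoming and outgoing core edges, so $\chi_z$ is constant on the core. Dominated convergence, using (9), proves the claim for such $b$.

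For general $b$, apply $\mathcal B$ a fixed number of times, so that $b_e$ depends only on the signs in $T_e$. This does not affect the limit of $z^L$. Subtract $\mathbf E_\sigma b$, which we have just treated. The remainders at depth $\ell$ are centered, independent of each other, and independent of the signs above them. Their contribution has second moment $O\big(\rho_e^2\sum_{e'}(\Pi^\ell_{ee'})^2\theta^{-2\ell}\big)$. By (9) this is bounded and tends to zero. The claim follows.

By (7), the conditional value of $[h,h]$ given $\mathcal I$ is the conditional integral of $\pi$, which is positive. So there is an invariant $\chi$ such that $[\hat g-\chi h,h]$ vanishes conditionally on $\mathcal I$. Restrict to an invariant event on which $\chi$ is bounded, and apply (8) to $g-\chi f$. The claim gives $[\hat g-\chi h,z]=0$ for every test function. Thus $\hat g=\chi h$ on the core, and then everywhere by the recursion. Lemma 2 finishes the proof. ∎

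### B.2 Lemmas on the limit of the sample graphs

The solution of (4) depends on the whole sample, so we need a limit that retains nonlocal functions.

For instance $k$, let an *outcome* consist of the spins, the sample, and an independent uniform vector $\gamma\in\{\pm1\}^V$. Let $\Omega_k$ be the finite set of pairs (outcome, non-isolated vertex $v$), with measure $\mu_k=\Pr(\text{outcome})\,w_v/s$. Let $(\Omega,\mu)$ be the ultraproduct of these spaces, with its Loeb measure [23]. We use three standard properties:

- Sequences bounded in $L^q(\mu_k)$ have limits in $L^q(\mu)$, and Fatou's inequality holds.
- Integrals of uniformly integrable sequences converge to the integral of the limit.
- Every element of $L^q(\mu)$ is the limit of a sequence with uniformly integrable $q$-th powers, called a *lift*. Bounded functions have bounded lifts.

Almost every point of $\Omega$ is a vertex of a locally finite signed tree, and mass transport holds for $\mu/w$. Now $\mathcal I$ denotes the measurable sets that are unions of trees. For functions of the signed tree, conditional expectation on $\mathcal I$ is the same limit of walk averages as before. Let $\Omega_+$ be the union of the trees with nonempty core. Inner products and norms below are in $L^2(\mu)$ or $L^2(\mu_k)$.

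Extend $p$ symmetrically to $V\times V$, and define
$$(Pg)_v=\frac s{w_v}\sum_{v'}p(v,v')g_{v'},$$
with $g=0$ at isolated vertices. The operators $A$ and $P$ are self-adjoint, with norms at most $1/\theta$ and $D$. So they pass to $L^2(\mu)$.

Put $\kappa^x_v=(d_v-1-1/(x\theta))/w_v$, which tends uniformly to $\kappa_v$ as $x\to\theta$. Then
$$\begin{aligned}\mathcal E_x(g)&:=\frac1s\mathbf E\Big[x\sum_vw^x_vg_v^2-2\sum_t\sigma_tg_{i_t}g_{j_t}\Big]\\&=\theta\langle g,(I-A)g\rangle-(\theta-x)\langle g,\kappa^xg\rangle.\end{aligned}$$
Apply Theorem 1 to $X_{ij}=g_ig_j$ for bounded lifts. By scaling and density,
$$\mathcal E_x(g)+(1-x^2)\theta\langle g,Pg\rangle\ge0\qquad\text{for all }g\in L^2(\mu),\ x\in(0,1). \tag{10}$$

**Lemma 5.** *Let $b\in L^\infty(\mu)$. Given the rooted tree marked by the values of $Pb$, the signs are i.i.d. with mean $\theta$.*

*Proof.* Assume $|b|\le1$, and condition on the unlabelled graph of instance $k$. On its at most $2s$ non-isolated vertices, the matrix $(s\,p(v,v'))$ has norm at most $D$ and squared Frobenius norm at most $2\eta s$. So at most $2\sqrt\eta\,s$ of its singular values exceed $\eta^{1/4}$. The set $\{Pb:|b|\le1\}$ therefore has a net of Euclidean radius $o(\sqrt s)$ with $e^{o(s)}$ points.

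Take a bounded test function of a marked and signed ball of fixed radius. Let it be Lipschitz in the marks, and vanish unless the ball is a tree whose degrees are below a fixed bound. Sum it over all centers. Each sign affects boundedly many terms.

For a fixed net point, the bounded differences inequality shows that this sum deviates from its mean over the signs by $\varepsilon s$ with probability $e^{-\Omega(s)}$. A union bound and the Lipschitz property make the estimate uniform in $b$. These test functions determine the limiting law. ∎

**Lemma 6.** *$A\preceq I$ on $L^2(\mu)$.*

*Proof.* Let $\beta=Pb$ with $b$ bounded, and let $A_+$ be $A$ with all signs set to $+1$. On a tree,
$$(A^L\beta)_v=\sum_{v'}(A_+^L)_{vv'}\,\sigma_{[v,v']}\,\beta_{v'} .$$
The coefficients are nonnegative, and $\mathbf E_\sigma\sigma_{[v,v']}\sigma_{[v,v'']}=\theta^{\operatorname{dist}(v',v'')}$. By Lemma 5 and (1),
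$$\mathbf E_\sigma(A^L\beta)_v^2\le\|\beta\|_\infty^2\big(A_+^LH_+^{-1}(A_+^L)^\top\big)_{vv},$$
where $A_+$ and the corresponding Hessian $H_+$ are computed on the ball of radius $L+1$.

On this finite tree, let $W=\operatorname{diag}(w)$ and $\Sigma=W^{1/2}A_+W^{-1/2}$. This symmetric matrix satisfies $\Sigma\prec I$ by (1), and $\Sigma\succ-I$ because trees are bipartite. Hence $\Sigma^{2L}(I-\Sigma)^{-1}\preceq(I-\Sigma)^{-1}$. It follows that $A_+^LH_+^{-1}(A_+^L)^\top\preceq H_+^{-1}$, which has unit diagonal.

Thus $\|A^L\beta\|$ is bounded in $L$. So $\beta$ is orthogonal to the spectral subspace of $A$ for $(1,\infty)$. Since $b$ was arbitrary, every $g$ in that subspace has $Pg=0$. Then (10) with $x=\theta$ gives $\langle g,(I-A)g\rangle\ge0$, which forces $g=0$. ∎

**Lemma 7.** *Let $g\in L^2(\mu)$ be supported on $\Omega_+$, with $Ag=g$ and $\mathbf E[gf\mid\mathcal I]=0$. Then $\langle g,\kappa g\rangle\le0$. Moreover, $\mathbf E[gz\mid\mathcal I]=0$ for every function $z\in L^2$ of the rooted signed tree.*

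*Proof.* Fix a bounded $b$, and let $\mathcal F$ be generated by the rooted signed tree marked by $Pb$. The self-adjoint operator $A$ preserves $L^2(\mathcal F)$, so it fixes $\mathbf E[g\mid\mathcal F]$. By Lemmas 4 and 5, $\mathbf E[g\mid\mathcal F]=\chi f$ with $\chi$ invariant. Its squared norm is $\langle g,\chi f\rangle=0$.

So $g$ is orthogonal to $z$ and to $Pb$. The same holds for $g$ times any bounded invariant function, which gives the second assertion. Since $b$ was arbitrary, $Pg=0$. Now (10) gives $\langle g,\kappa^xg\rangle\le0$ for $x<\theta$. Let $x\to\theta$. ∎

### B.3 Identifying the solution

**The expected solution.** On $\Omega_+$, put
$$\alpha=\frac{\mathbf E[\kappa f^2\mid\mathcal I]}{\mathbf E[f^4\mid\mathcal I]},\qquad\xi=\sqrt\alpha\,f,$$
and put $\xi=0$ elsewhere. By Lemma 3 and (7), $\alpha$ is positive and depends only on the unlabelled tree. Cauchy–Schwarz gives $\mathbf E[\xi^4\mid\mathcal I]\le1$. Also,
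$$A\xi=\xi,\qquad\langle\xi,\kappa\xi\rangle=\|\xi^2\|^2 .$$
Lift $\Omega_+$ to vertex sets $V_+$, and lift $\xi$ in $L^4$ to functions $\xi_k$ supported on $V_+$. Choose both lifts to be independent of $\gamma$.

**The choice of $\varepsilon_k$.** Let $\varepsilon_k$ be the sum of four quantities:

- $1/s$;
- $|\langle\xi_k,(I-A)\xi_k\rangle|$;
- the square root of the expected fraction of edges leaving $V_+$;
- $\sup\{-\langle g,(I-A)g\rangle:\|g\|_{L^4(\mu_k)}\le1\}$.

Each tends to zero. For the third, this is because $\Omega_+$ is a union of trees. For the fourth, apply Lemma 6 to a sequence of maximizers.

**The solution is harmonic.** Let $Z$ solve (4) with $x=\theta-\delta_k$. Put $g_k=Z^{1/2}\gamma$ and $\nu_k(v)=Z_{vv}$. Then $\mathbf E_\gamma g_kg_k^\top=Z$ and $\mathbf E_\gamma g_k^4\le3\nu_k^2$. Isolated vertices contribute only nonnegative terms to $F_x$, and we discard them. Thus
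$$\frac2s\mathbf EF_x(Z)=\theta\langle g_k,(I-A)g_k\rangle+\delta_k\Big(\tfrac12\|\nu_k\|^2-\langle g_k,\kappa^xg_k\rangle\Big). \tag{11}$$

Comparison with the zero matrix bounds (11) above by $2/s$. Its first term is at least $-\sqrt3\,\varepsilon_k\|\nu_k\|$, and $|\langle g_k,\kappa^xg_k\rangle|=O(\|\nu_k\|)$. So $\|\nu_k\|$ is bounded, and the first term is $O(\delta_k)$. We obtain limits $\nu\in L^2$ and $g\in L^4$ with $\langle g,(I-A)g\rangle=0$. By Lemma 6, $Ag=g$.

From now on, restrict $g$ and $\nu$ to $\Omega_+$.

**Comparison with $\xi$.** Compare $Z$ with the block-diagonal matrix equal to $\xi_k\xi_k^\top$ on $V_+$ and to $Z$ on the complement. By Cauchy–Schwarz, the edges leaving $V_+$ contribute $O(\varepsilon_k)$ to (11). The term $\langle g_k,(I-A)g_k\rangle$, with $g_k$ restricted to $V_+$, is at least $-O(\varepsilon_k)$. Dividing by $\delta_k$ and passing to the limit gives
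$$\tfrac12\|\nu\|^2-\langle g,\kappa g\rangle\le\tfrac12\|\xi^2\|^2-\langle\xi,\kappa\xi\rangle=-\tfrac12\|\xi^2\|^2. \tag{12}$$

Project $g$ onto the invariant multiples of $f$. This writes $g=\chi f+g'$, with $Ag'=g'$ and $\mathbf E[g'f\mid\mathcal I]=0$. Expand $\mathbf E[(\kappa-\xi^2)g^2\mid\mathcal I]$. The coefficient of $\chi^2$ vanishes by the choice of $\alpha$. The cross term vanishes by Lemma 7, applied with $z=\kappa f$ and $z=f^3$. Lemma 7 also gives $\langle g',\kappa g'\rangle\le0$. Therefore
$$\langle g,\kappa g\rangle\le\langle g^2,\xi^2\rangle-\|\xi g'\|^2=\langle\nu,\xi^2\rangle-\|\xi g'\|^2,$$
where the equality comes from averaging over $\gamma$. Substituting into (12),
$$\tfrac12\|\nu-\xi^2\|^2+\|\xi g'\|^2\le0 .$$

**Conclusion.** We have shown that $Z_{vv}=\alpha f_v^2$, and that $g=\chi f$ wherever $f\ne0$. If $f_vf_{v'}=0$, then $Z_{vv'}=0$ by positive semidefiniteness. Otherwise, for $v,v'$ in the same tree, $f_{v'}g_v-f_vg_{v'}=0$. Squaring and averaging over $\gamma$ gives
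$$f_{v'}^2Z_{vv}+f_v^2Z_{v'v'}=2f_vf_{v'}Z_{vv'} .$$
In both cases $Z_{vv'}=\alpha f_vf_{v'}$. ∎
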